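# Stochastic Shared-Cache Networks with Coded Placement: Sharp Asymptotics for Large Caches and for File-Wise Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded caching with $K$ users, each attached uniformly at random to one of $\Lambda$ shared caches that hold a fraction $\gamma$ of a library of $N\ge K$ files. Malik, Serbetci, Parrinello and Elia found the optimal average delay under uncoded placement. We allow coded placement and unrestricted file size, fix $\gamma$, and let $\Lambda\to\infty$ with $K=\Lambda^{\alpha+o(1)}$, $1\le\alpha<3$. We determine, up to a factor $1+o(1)$, the excess of the optimal average delay over the delay of a balanced association. The result holds among all codes if $\gamma\ge1/2$, and among codes whose placement encodes each file separately if $\gamma<1/2$.

For $1<\alpha<3$ the excess is asymptotic to $\frac{1-\gamma}{\gamma}\sqrt{(3-\alpha)\frac K\Lambda\ln\Lambda}$. A new coded placement attains it, and the best uncoded placement has an excess larger by the factor $\sqrt{2/(3-\alpha)}$. For $\alpha=1$, uncoded placement is asymptotically optimal in the same classes of codes. For $\gamma<1/2$ and arbitrary codes, we determine the total average delay asymptotically within a factor $3/2$.

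## I. Introduction

Storage near the users can relieve a congested broadcast link. Maddah-Ali and Niesen [1] showed that, with suitably chosen cache contents, one transmission can serve many users who want different files. When several users share each cache, this gain depends on how evenly they are spread over the caches.

### A. Coded caching networks with shared caches

Parrinello, Ünsal and Elia [2] found the optimal delay for each load profile when the placement is uncoded and does not know the association. Random associations appear in the subpacketization-constrained scheme of Jin et al. [3].

The closest work to ours is that of Malik, Serbetci, Parrinello and Elia [4]. Their Theorem 1 gives the exact optimal average delay under uncoded placement. Their Theorem 3 gives its order of growth: randomness costs a factor $\Theta(\log\Lambda/\log\log\Lambda)$ at $K=\Theta(\Lambda)$, and a bounded factor once $K=\Omega(\Lambda\log\Lambda)$. Later work treats optimized cache sizes [5] and random user activity [6]. We ask how much of this cost remains when the placement may be coded.

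### B. Coded placement

For one user per cache, Yu, Maddah-Ali and Avestimehr [7] proved that uncoded placement is optimal within a factor $2.00884$. For large libraries they obtained a factor $2$, and exact optimality in a range that includes $\gamma\ge1/2$. Our converse builds on their Theorem 4.

Coded placement is known to help when the association is available in advance [8], in decentralized systems [9], [10], and when some users are offline [11], [12]. In the regime where we obtain a gain, the association is unknown during placement, and with high probability all caches carry nearly equal loads.

### C. Shared-caches setting and problem statement

A transmitter holds independent files $W_1,\dots,W_N$, each of $F$ uniform bits, and serves $K\le N$ users over an error-free broadcast link. There are $\Lambda$ caches of $\gamma NF$ bits each. Throughout, $\gamma\in(0,1)$ is a fixed rational number and, as in [4], $t=\Lambda\gamma$ is an integer.

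**Placement phase.** Cache $\lambda$ stores a function $Z_\lambda$ of the library. The placement is *uncoded* if $Z_\lambda$ is a subset of the library bits. It is *file-wise* if $Z_\lambda=(Z_{\lambda,1},\dots,Z_{\lambda,N})$, where $Z_{\lambda,n}$ is an arbitrary function of $W_n$.

**User-to-cache association.** Each user is then attached to a uniformly random cache, independently of the other users. The loads form the vector $\mathbf V=[v_1,\dots,v_\Lambda]$. Its decreasing rearrangement is the profile $\mathbf L=[l_1,\dots,l_\Lambda]$.

**Delivery phase.** Each user requests one file. Knowing the association and the requests, the transmitter broadcasts a function $X$ of the library. Each user decodes from $X$ and its cache, with error probability vanishing as $F\to\infty$.

### D. Metric of interest

The delay $T$ of an association is the length of $X$ divided by $F$, for the worst request vector. Our converse uses only distinct requests and our scheme serves all requests, so it does not matter whether repeated requests are admitted.

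Let
$$\overline T^*\le\overline T_{\rm fw}\le\overline T_{\rm u}$$
be the infima of $\mathbb E[T]$ over all codes, over codes with file-wise placement, and over codes with uncoded placement. Theorem 1 of [4] states that
$$\overline T_{\rm u}=\sum_{\lambda=1}^{\Lambda-t}\mathbb E[l_\lambda]\binom{\Lambda-\lambda}{t}\Big/\binom{\Lambda}{t}.\tag{1}$$

We compare these delays with
$$T_{\min}=\frac{K(1-\gamma)}{1+\Lambda\gamma},$$
which is the uncoded delay of a balanced association when $\Lambda$ divides $K$. We call the excess over $T_{\min}$ the *cost of random association*.

### E. Our contribution

- Section II-A determines this cost up to a factor $1+o(1)$ for $K=\Lambda^{\alpha+o(1)}$, $1\le\alpha<3$. It covers all codes if $\gamma\ge1/2$, and file-wise placement for every $\gamma$. For $\gamma<1/2$ and arbitrary codes, it bounds the total delay asymptotically within a factor $3/2$.
- Section II-B gives the two bounds behind this result. One is a coded placement under which a limited number of overloaded caches, unknown in advance, add almost nothing to the delay. The other is a converse for each profile.
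- Section II-C gives the resulting scaling laws with their constants.
- Section III extends the characterization to proximity-based load balancing with a fixed group size.

### F. Notations

We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$, and
$$\mu=\frac K\Lambda,\qquad\kappa=\frac{1-\gamma}{\gamma},\qquad\sigma=\min(\gamma,1-\gamma).$$
Implied constants may depend on $\gamma$, but never on $N$.

## II. Main Results

### A. Sharp characterization of the optimal average delay

For $c>0$, let $\Delta_c$ be the positive solution of
$$\Gamma(\Delta_c)=c\ln\Lambda,\qquad\text{where }\ \Gamma(x)=(\mu+x)\ln\Big(1+\frac x\mu\Big)-x.$$
For $c<1$, about $\Lambda^{1-c}$ caches have load above $\mu+\Delta_c$. For $\gamma<1/2$, we also define
$$\Psi(\gamma)=\max\Big\{4(1-\gamma)^2,\ \frac{2-\gamma}{3\gamma}\Big\}.$$

**Theorem 1.** *Fix $\gamma$, let $N\ge K$, and let $\Lambda\to\infty$ with $\ln K/\ln\Lambda\to\alpha\in[1,3)$.*

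*(a) If $\gamma\ge1/2$, then*
$$\overline T^*=T_{\min}+(1+o(1))\,\kappa\,\Delta_{(3-\alpha)/2}.\tag{2}$$
*The same formula holds for $\overline T_{\rm fw}$ for every $\gamma$.*

*(b) For every $\gamma$,*
$$\overline T_{\rm u}=T_{\min}+(1+o(1))\,\kappa\,\Delta_1.$$

*(c) If $\gamma<1/2$, then*
$$\limsup\frac{\overline T_{\rm u}}{\overline T^*}\le\frac{\kappa}{\Psi(\gamma)}\le\frac{3(1-\gamma)}{2-\gamma}<\frac32.$$

*Proof.* See Appendix A, which uses Theorems 2 and 3 below. ∎

Part (b) evaluates (1) by standard balls-into-bins estimates (cf. [13]) and is included for comparison.

### B. Bounds for a given profile

**Theorem 2.** *For every integer $m\ge1$ there is a linear file-wise placement with the following property. For every association, every integer $0\le J\le\min(m/2,\Lambda-1)$, and every real $a$ such that*
$$l_{J+1}\le a\qquad\text{and}\qquad l_1\le a\Big(1+\frac{\sigma^2}{m}\Big),$$
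*all requests can be served without error with delay*
$$T\le\kappa a+\frac{aJ}{2\gamma m^2}+1.$$

*Proof.* See Appendix B. ∎

To interpret the bound, suppose that $J$ caches have load $a+e$ and the others have load $a$. Under uncoded placement, these extra users increase the delay by at least $(1-\gamma)e$. If $eJ\ll a$, Theorem 2 with $m=\lfloor\sigma^2a/e\rfloor$ adds only $O(1+e^2J/a)$ to $\kappa a$.

**Remark 1.** Indexing packets by a vector of cache states is in the spirit of decentralized placement [14] and of the product arrays in [15]. Sending extra data on signals that a receiver can cancel is related to piggyback coding [16]. The new ingredient is a family of subspaces that makes any two caches overlap slightly less than independent uncoded caches would. The delivery exploits this for whichever caches turn out to be overloaded.

**Theorem 3.** *There are a constant $C$ and a sequence $\varepsilon_j\to0$, both depending only on $\gamma$, such that the following hold for every association and every $j\in[\Lambda]$.*

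*(a) If $\gamma\ge1/2$, or if the placement is file-wise, then $T\ge l_j(\kappa-C/j)$.*

*(b) If $\gamma<1/2$, every code satisfies $T\ge l_j(\Psi(\gamma)-\varepsilon_j)$.*

*Proof.* See Appendix C. ∎

**Remark 2.** For $\gamma\ge1/2$, part (a) adapts [7, Theorem 4], and the idea of holding a user's request fixed over many transmissions comes from there. We include a proof because we need distinct requests and an $O(1/j)$ error for all $N\ge K$. Part (b) iterates the argument while conditioning on more and more caches.

These bounds explain the exponent in (2). For $\alpha>1$ the loads fluctuate by about $\sqrt\mu$. Theorem 2 absorbs the excess of slightly fewer than $\sqrt\mu$ caches, and the error in Theorem 3(a) is negligible once $j$ is slightly larger than $\sqrt\mu$. The relevant load is therefore $l_j$ with $j\approx\sqrt\mu$, whereas uncoded placement pays essentially for $l_1$.

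### C. Scaling laws with coded placement

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold for $\overline T=\overline T^*$ if $\gamma\ge1/2$, and for $\overline T=\overline T_{\rm fw}$ for every $\gamma$.*

1. *If $K=o(\Lambda\ln\Lambda)$, then $\overline T\sim\kappa\ln\Lambda\big/\ln\frac{\Lambda\ln\Lambda}{K}$.*
2. *If $K/(\Lambda\ln\Lambda)\to c\in(0,\infty)$, then $\overline T\sim yT_{\min}$, where $y>1$ solves $y\ln y-y+1=1/c$.*
3. *If $K/(\Lambda\ln\Lambda)\to\infty$, then*
$$\overline T-T_{\min}\sim\kappa\sqrt{(3-\alpha)\mu\ln\Lambda}\qquad\text{and}\qquad\frac{\overline T_{\rm u}-T_{\min}}{\overline T-T_{\min}}\to\sqrt{\frac2{3-\alpha}}.$$

*Proof.* In the first two cases $\alpha=1$, and $y=1+\Delta_1/\mu$ solves $y\ln y-y+1=(\ln\Lambda)/\mu$. In the first case the right side, call it $z$, tends to infinity, so $y\sim z/\ln z$. The third case follows from (3) in Appendix A. ∎

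The corollary shows two different behaviors in these classes of codes.

- At $K=\Theta(\Lambda)$, coded placement cannot improve even the leading constant of the $\ln\Lambda/\ln\ln\Lambda$ law.
- For $1<\alpha<3$, coded placement reduces the cost of random association by a factor that is unbounded as $\alpha\to3$. This gain is in the second-order term, since both total delays are asymptotic to $T_{\min}$.

### D. Comparison with the state of the art

| Regime | [4, Theorem 3], uncoded placement | This paper, all codes if $\gamma\ge\frac12$ and file-wise placement otherwise |
|---|---|---|
| $K=\Theta(\Lambda)$ | $\Theta\big(\frac{\log\Lambda}{\log\log\Lambda}\big)$ | $(\kappa+o(1))\frac{\ln\Lambda}{\ln\ln\Lambda}$ |
| $K\sim c\Lambda\ln\Lambda$ | $\Theta(T_{\min})$ | $(y+o(1))T_{\min}$ |
| $K=\Lambda^{\alpha+o(1)}$, $1<\alpha<3$ | $\Theta(T_{\min})$ | $T_{\min}+(\kappa+o(1))\sqrt{(3-\alpha)\mu\ln\Lambda}$ |

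In the last row, the delay is strictly below the exact uncoded optimum (1) for all large $\Lambda$.

## III. Cache Load Balancing

Theorems 2 and 3 hold for each association, so they also apply to other association rules. Consider the proximity-based rule of [4]. The caches form groups of size $h$, and each user joins the least loaded cache of a uniformly random group. Let $\Delta'_c$ be defined as $\Delta_c$, with $(h\mu,\Lambda/h)$ in place of $(\mu,\Lambda)$.

**Corollary 2.** *Let $h$ be fixed and divide $\Lambda$. Under the assumptions of Theorem 1, and for the classes of codes in its part (a), the optimal average delay with this rule is*
$$T_{\min}+(1+o(1))\frac\kappa h\Delta'_{(3-\alpha)/2}.$$

*Proof.* The group loads follow the original model with $\Lambda/h$ cells. Each cache load differs by less than one from $1/h$ times the load of its group.

Apply the estimates of Appendix A to the sorted group loads $l'_j$. In the lower bound, use $l_j\ge l'_j/h-1$. In the upper bound, use $l_1\le l'_1/h+1$. When $\alpha>1$, also compute $m,J,a$ for the groups and apply Theorem 2 with parameters $m$, $hJ$ and $a/h+1$. The additive constants are $o(\Delta'_1)$. ∎

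For $1<\alpha<3$, load balancing thus divides the cost by a further factor $\sqrt h$.

## IV. Conclusions

For $K=\Lambda^{\alpha+o(1)}$ with $1\le\alpha<3$, we found the asymptotic cost of random association among all codes when $\gamma\ge1/2$, and under file-wise placement for every fixed $\gamma$. Uncoded placement attains this cost when $\alpha=1$ and fails to attain it when $1<\alpha<3$.

We have not determined the exact constant for arbitrary codes when $\gamma<1/2$, or the cost for $\alpha\ge3$. Our scheme also needs a very large file size, so it does not address the subpacketization constraint of [3].

## Appendix

### A. Proof of Theorem 1

Put $\beta=(\alpha-1)/2\in[0,1)$ and $c^*=1-\beta=(3-\alpha)/2$. Then $\mu=\Lambda^{2\beta+o(1)}$.

Since $\Gamma'(x)=\ln(1+x/\mu)$, we have $\frac{x^2}{2(\mu+x)}\le\Gamma(x)\le\frac{x^2}{2\mu}$. Hence
$$\sqrt{2c\mu\ln\Lambda}\le\Delta_c\le\sqrt{2c\mu\ln\Lambda}+2c\ln\Lambda.\tag{3}$$
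Convexity of $\Gamma$ and $\Gamma(0)=0$ give
$$\Delta_c\le\Delta_{c'}\le(c'/c)\Delta_c\qquad\text{for }c\le c'.\tag{4}$$

Write $\Delta=\Delta_1$. By (3), $\Delta=\Lambda^{\beta+o(1)}$, and both $\sqrt\mu$ and $\mu/\Lambda$ are $o(\Delta)$. Moreover $\Delta\to\infty$, because $\Gamma(x)\le x\ln(1+x/\mu)=o(\ln\Lambda)$ for each fixed $x$. We also have
$$T_{\min}=\kappa\mu\frac t{t+1}=\kappa\mu-o(\Delta).\tag{5}$$

**Lemma 1.** *Fix $c>0$.*

*(i) $\Lambda^{-c-o(1)}\le P[v_1\ge\mu+\Delta_c]\le\Lambda^{-c}$.*

*(ii) Among any fixed nonempty set of caches, the number $\nu$ with load at least $\mu+\Delta_c$ satisfies $P[\nu\le\mathbb E\nu/2]\le4/\mathbb E\nu$.*

*(iii) If $c>1$, then $\mathbb E(l_1-\mu-\Delta_c)^+=o(\Delta)$.*

*Proof.* (i) The upper bound is the Chernoff bound $P[v_1\ge\mu+x]\le e^{-\Gamma(x)}$.

For the lower bound, let $k=\mu+x$ be an integer in $[1,K-1]$ with $x\ge0$. The standard estimate $\binom Kk\ge(8k)^{-1/2}(K/k)^k(K/(K-k))^{K-k}$ follows from [17, Ch. 10, Lemma 7]. Together with $\ln(1-z)\le-z$, it gives
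$$P[v_1=k]\ge(8k)^{-1/2}\exp\Big(-\Gamma(x)-\frac{x^2}{K-\mu}\Big).$$
Fix $\epsilon>0$ and sum over the integers $k$ with $\Delta_c\le x\le(1+\epsilon)\Delta_c$. There are $\Lambda^{\beta+o(1)}$ of them, and each has $\sqrt k\le\Lambda^{\beta+o(1)}$ and $x^2=o(K)$. Concavity of $\Gamma'$ and $\Gamma'(0)=0$ give $\Gamma(x)\le(1+\epsilon)^2c\ln\Lambda$. The sum is therefore at least $\Lambda^{-(1+\epsilon)^2c-o(1)}$, and $\epsilon$ is arbitrary.

(ii) Multinomial counts are negatively associated [18], so the indicators that make up $\nu$ have nonpositive covariances. Thus $\operatorname{Var}\nu\le\mathbb E\nu$, and Chebyshev's inequality applies.

(iii) For $x\ge\Delta_c$, convexity gives $\Gamma(x)\ge(x/\Delta_c)c\ln\Lambda$. The expectation is therefore at most
$$\Lambda\int_{\Delta_c}^\infty e^{-\Gamma(x)}dx\le\frac{\Lambda^{1-c}\Delta_c}{c\ln\Lambda}.\qquad∎$$

**Lower bound in (a).** Fix $0<\epsilon<c^*/2$ and put $j=\lceil\Lambda^{\beta+\epsilon}\rceil$. The expected number of caches with load at least $\mu+\Delta_{c^*-2\epsilon}$ is $\Lambda^{\beta+2\epsilon-o(1)}$. By Lemma 1(ii),
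$$P[l_j\ge\mu+\Delta_{c^*-2\epsilon}]\ge1-O(1/j).\tag{6}$$
For either class of codes, Theorem 3(a) now gives
$$\mathbb E[T]\ge\kappa(\mu+\Delta_{c^*-2\epsilon})(1-O(1/j))=\kappa(\mu+\Delta_{c^*-2\epsilon})-o(\Delta),$$
because $\mu/j=\Lambda^{\beta-\epsilon+o(1)}$. Use (4) and (5), and let $\epsilon\to0$.

**Upper bound in (a).** For every $m$, Theorem 2 with $J=0$ gives
$$T\le\kappa l_1+1.\tag{7}$$
Lemma 1(iii) and (4) give $\mathbb E[l_1]\le\mu+(1+o(1))\Delta$. This settles the case $\beta=0$.

For $\beta>0$, fix $0<\epsilon<\beta/2$ and choose
$$m=\Big\lfloor\frac{\sigma^2\mu}{\Delta_2}\Big\rfloor=\Lambda^{\beta+o(1)},\qquad J=\lceil\Lambda^{\beta-\epsilon}\rceil,\qquad a=\mu+\Delta_{c^*+2\epsilon}.$$
For large $\Lambda$, the value $J$ is admissible and $a(1+\sigma^2/m)\ge\mu+\Delta_2$. By Lemma 1(i) and Markov's inequality,
$$P[l_{J+1}>a]\le\Lambda^{-\epsilon},\qquad P[l_1>\mu+\Delta_2]\le\Lambda^{-1}.$$
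Outside these two events, Theorem 2 gives $T\le\kappa a+o(\Delta)$, since $aJ/m^2=\Lambda^{\beta-\epsilon+o(1)}$. On their union, (7) gives
$$T-\kappa\mu\le\kappa\Delta_2+\kappa(l_1-\mu-\Delta_2)^++1,$$
which contributes $o(\Delta)$ to the expectation. Hence $\mathbb E[T]\le\kappa(\mu+\Delta_{c^*+2\epsilon})+o(\Delta)$. The placement is file-wise, so (4), (5) and $\epsilon\to0$ complete part (a).

**Part (b).** There are $\binom{\Lambda-\lambda}t$ subsets of $[\Lambda]$ with size $t+1$ and least element $\lambda$. By exchangeability of the loads, (1) becomes
$$\overline T_{\rm u}=\frac{\Lambda-t}{t+1}\,\mathbb E\max_{\lambda\le t+1}v_\lambda.$$
The expectation is at most $\mathbb E[l_1]\le\mu+(1+o(1))\Delta$.

By Lemma 1(i) and (ii), the maximum is at least $\mu+\Delta_{1-\epsilon}$ with probability $1-o(1)$. It is always at least $v_1$, and $\mathbb E|v_1-\mu|\le\sqrt\mu=o(\Delta)$. So the expectation equals $\mu+(1+o(1))\Delta$. The prefactor is $\kappa t/(t+1)$, and part (b) follows.

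**Part (c).** Combining (6) with Theorem 3(b) gives $\overline T^*\ge(\Psi(\gamma)-o(1))(\mu+\Delta_{c^*})$. We have $\mu+\Delta_{c^*}\sim\mu+\Delta_1$, since the two are equal if $\alpha=1$ and both are asymptotic to $\mu$ otherwise. Now apply part (b). ∎

### B. Proof of Theorem 2

We work over a finite field $\mathbb F$ of characteristic two, whose size is chosen at the end.

A list of subspaces of a nonzero vector space $Q$ is a *$c$-cover* if $Q$ has a basis such that every subspace in the list is spanned by basis vectors, and every basis vector lies in exactly $c$ of the subspaces.

**Lemma 2.** *Let $(D_i)$ and $(E_j)$ be lists of subspaces of $Q$. Suppose that each list can be partitioned into covers with at most $|\mathbb F|$ members each, where different covers may use different bases. Suppose also that*
$$\sum_j\dim E_j\ge\sum_i\operatorname{codim}D_i.$$
*Then there is a scalar matrix $G$ with the following property. If $x_i\in Q^*$ vanishes on $D_i$ for every $i$, and $\sum_iG_{ji}x_i$ vanishes on $E_j$ for every $j$, then all $x_i$ are zero.*

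*Proof.* For each $c$-cover with $n$ members in the first list, apply an $(n-c)\times n$ Vandermonde matrix to the corresponding $x_i$. At any basis vector of this cover, at most $n-c$ of these $x_i$ are nonzero. So the outputs vanish only if these $x_i$ vanish. In total we obtain $\sum_i\operatorname{codim}D_i/\dim Q$ functionals.

Assign $c'$ of these functionals to each $c'$-cover in the second list, padding with zeros. By hypothesis, all of them can be assigned. For a cover with $n'$ members, encode its functionals by an $n'\times c'$ Vandermonde matrix. The composition of the two steps defines $G$.

Suppose that the final outputs vanish on the respective $E_j$. At every basis vector of a $c'$-cover, $c'$ of its outputs are zero, so all its inputs are zero there. Thus all intermediate functionals vanish, and so do the $x_i$. ∎

**Placement.** Let $\mathcal P=(\mathbb F^2)^{\otimes m}$. A *packet* is a linear functional on $\mathcal P$, that is, $2^m$ field symbols. Its restriction to a subspace $C$ takes $\dim C$ symbols.

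Fix a set $\Theta$ of four pairwise linearly independent vectors in $\mathbb F^2$, and put $\eta=\sigma/(2m)$. Since $\gamma$ is rational, there is a finite set $\mathcal S$ of *states*, each with a subspace $C_s\subseteq\mathcal P$, in the following proportions.

- A fraction $\gamma-\sigma$ of the states have $C_s=\mathcal P$.
- A fraction $1-\gamma-\sigma$ have $C_s=0$.
- For each $(i,\theta)\in[m]\times\Theta$, a fraction $\eta$ have *type* $(i,\theta)$. Their subspace is obtained from $\mathcal P$ by replacing the $i$th tensor factor with the line spanned by $\theta$.

Each file consists of packets $W_n(\mathbf s)$, one for every *slot* $\mathbf s=(s_1,\dots,s_\Lambda)\in\mathcal S^\Lambda$. Cache $\lambda$ stores the restriction of every $W_n(\mathbf s)$ to $C_{s_\lambda}$. The stored fraction is $\gamma-\sigma+4m\eta/2=\gamma$.

**A filtration for each slot.** Call the $J$ most loaded caches *heavy*. In a slot, factor $i$ is *marked* if some heavy cache has a state of type $(i,\theta)$. Its *mark* $\theta_i$ is the vector $\theta$ of the lowest-indexed such cache.

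Form a product basis of $\mathcal P$ as follows. In a marked factor, use $\theta_i$ with sign $+1$ and any independent vector $\theta_i'$ with sign $-1$. In an unmarked factor, use any basis. The *weight* of a product vector is the sum of its signs. Let $U_w(\mathbf s)$ be the span of the product vectors of weight at least $w$.

Changing $\theta_i'$ only rescales product vectors and adds vectors of higher weight. The spaces $U_w(\mathbf s)$ therefore do not depend on these choices.

**Delivery.** For integers $|w|\le J$, put
$$\gamma_w=\gamma-\eta w,\qquad R_w=a\Big(\frac1{\gamma_w}-1\Big).$$
Since $\eta J\le\sigma/4$, we have $0<\gamma_w<1$, and $R_w$ increases with $w$.

Let $\mathcal U_\lambda$ be the set of users of cache $\lambda$, and let $d_k$ be the request of user $k$. Write $\mathbf s^{\lambda\to s'}$ for $\mathbf s$ with its $\lambda$th entry replaced by $s'$. For $1\le\rho\le\lceil R_J\rceil$, form the packet
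$$Y_\rho(\mathbf s)=\sum_{\lambda=1}^\Lambda\ \sum_{k\in\mathcal U_\lambda}\ \sum_{s'\in\mathcal S}G^\lambda_{(\rho,s_\lambda),(k,s')}\,W_{d_k}(\mathbf s^{\lambda\to s'}),\tag{8}$$
with scalar matrices $G^\lambda$ to be chosen. The transmitter sends the restriction of $Y_\rho(\mathbf s)$ to $U_w(\mathbf s)$, for the least $w\in[-J,J]$ such that $\rho\le\lceil R_w\rceil$. Consequently $Y_\rho(\mathbf s)$ is known on $U_w(\mathbf s)$ whenever $\rho\le\lceil R_w\rceil$.

**Delay.** A slot uses $\sum_w\lceil R_w\rceil\dim(U_w(\mathbf s)/U_{w+1}(\mathbf s))$ symbols. After division by $2^m$, this is $\mathbb E\lceil R_\omega\rceil$, where $\omega$ is a sum of at most $J$ independent uniform signs.

The variable $z=\eta\omega/\gamma$ satisfies $|z|\le1/4$, $\mathbb Ez=0$ and $\mathbb Ez^2\le J/(4m^2)$. Using $1/(1-z)\le1+z+2z^2$, we obtain
$$\mathbb E\lceil R_\omega\rceil\le\kappa a+\frac{aJ}{2\gamma m^2}+1.$$
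This is the claimed delay. It remains to prove that the users can decode.

**What a user observes.** Fix a cache $\lambda$ and the states of all other caches. Let $\mathcal I$ and $U_w$ be the marked set and the filtration produced by the heavy caches other than $\lambda$. Let $U_w^s$ be the actual filtration when cache $\lambda$ has state $s$.

Put $\epsilon_s=1$ if $\lambda$ is heavy and $s$ has type $(i,\theta)$ with $i\notin\mathcal I$. Put $\epsilon_s=0$ otherwise. Then
$$C_s\cap U_w\subseteq U^s_{w+\epsilon_s}.\tag{9}$$
Indeed, the marks can change only if $\lambda$ is heavy and $s$ has some type $(i,\theta)$. In that case $C_s\cap U_w$ is spanned by product vectors with $\theta$ in factor $i$. If $i\notin\mathcal I$, this factor acquires the sign $+1$. If $i\in\mathcal I$, its sign is unchanged or becomes $+1$.

Let $x_{k,s'}$ be the packet of $W_{d_k}$ in the slot where $\lambda$ has state $s'$. The cache supplies $x_{k,s'}$ on $C_{s'}$. In (8), every term belonging to another cache comes from a slot with the same $\lambda$th state, so it is known on $C_{s_\lambda}$ and can be cancelled there. By (9), the users of cache $\lambda$ learn
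$$y_{\rho,s}=\sum_{k\in\mathcal U_\lambda}\sum_{s'}G^\lambda_{(\rho,s),(k,s')}x_{k,s'}\quad\text{on }C_s\cap U_w,\quad\text{for }\rho\le\lceil R_{w+\epsilon_s}\rceil,\tag{10}$$
for every $|w|\le|\mathcal I|$.

**Decoding.** By linearity, it suffices to show that all $x_{k,s'}$ vanish if all these observations vanish. We use descending induction on $w$, from $U_{|\mathcal I|+1}=0$ to $U_{-|\mathcal I|}=\mathcal P$.

Suppose that all $x_{k,s'}$ vanish on $U_{w+1}$. They then define functionals on $Q=U_w/U_{w+1}$, which we may assume is nonzero. Let $\overline C_s$ be the image of $C_s\cap U_w$ in $Q$. The list $(\overline C_s)_{s\in\mathcal S}$ splits into covers of three kinds.

- A state with $C_s=\mathcal P$ or $C_s=0$ is a cover by itself.
- For $i\notin\mathcal I$, two states of types $(i,\theta)$ and $(i,\theta')$ with $\theta\ne\theta'$ form a $1$-cover.
- For $i\in\mathcal I$, type $(i,\theta_i)$ gives the span of the weight-$w$ basis vectors with sign $+1$ in factor $i$. Each of the other three types gives the span of those with sign $-1$. Take one state of each of these $4|\mathcal I|$ types. A basis vector with $n_+$ positive and $n_-$ negative signs lies in $n_++3n_-=2|\mathcal I|-w$ of their subspaces, so these states form a cover.

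The number $\epsilon_s$ is constant on each cover. The average of $\dim\overline C_s/\dim Q$ over $\mathcal S$ is
$$\gamma-\sigma+2\eta(m-|\mathcal I|)+\eta(2|\mathcal I|-w)=\gamma_w.$$
Let $\chi$ be the contribution to this average from the states with $\epsilon_s=1$. Then $\chi=0$ if $\lambda$ is not heavy, and $\chi=\sigma(1-|\mathcal I|/m)\ge\sigma/2$ if it is.

Apply Lemma 2 with $v_\lambda$ copies of each $\overline C_s$ in the first list and $\lceil R_{w+\epsilon_s}\rceil$ copies in the second. Its dimension condition holds provided that
$$(\gamma_w-\chi)R_w+\chi R_{w+1}\ge v_\lambda(1-\gamma_w),\tag{11}$$
where the second term is absent if $\chi=0$.

If $\lambda$ is not heavy, the left side equals $a(1-\gamma_w)$, and $v_\lambda\le a$. If $\lambda$ is heavy, the left side equals
$$a(1-\gamma_w)+\frac{\chi a\eta}{\gamma_w\gamma_{w+1}}\ \ge\ a(1-\gamma_w)(1+2\sigma\eta)\ =\ a\Big(1+\frac{\sigma^2}m\Big)(1-\gamma_w),$$
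where we used $\gamma_{w+1}\le1$ and $1/\gamma_w\ge4(1-\gamma_w)$. So (11) holds in both cases. By (10) and Lemma 2, some choice of $G^\lambda$ forces all $x_{k,s'}$ to vanish on $U_w$.

**One matrix for all steps.** Each induction step asks for the injectivity of a linear map whose entries are linear in $G^\lambda$. We have shown that some maximal minor of this map is a nonzero polynomial in the entries of $G^\lambda$. Its degree is at most $K|\mathcal S|2^m$.

For each $\lambda$ there are at most $(m+1)|\mathcal S|^{\Lambda-1}$ steps, counting all states of the other caches. If $|\mathbb F|>(m+1)K|\mathcal S|^\Lambda2^m$, the product of these minors is nonzero at some point, and that point works for all steps. This field size does not depend on the association, on $J$ or on $a$, so it can be fixed during placement. ∎

**Example.** Take $\gamma=1/2$, $m=2$, $J=1$, and let $a$ be a multiple of $15$. Then $R_1=5a/3$ and $R_{-1}=3a/5$. Condition (11) admits the profile $[5a/3,a,\dots,a]$, which is served with delay $17a/15$. The optimal uncoded delay for this profile tends to $4a/3=20a/15$ as $\Lambda\to\infty$.

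### C. Proof of Theorem 3

Entropies are measured in units of $F$ bits. For fixed system parameters only finitely many variables occur, so we may pass to a subsequence of codes along which all their normalized joint entropies converge. The limits satisfy the Shannon inequalities, and Fano's inequality makes decoding exact in the limit.

**Symmetrization.** We may assume that $L=l_j\ge1$. Keep the $j$ most loaded caches and $L$ users at each, and call a set of $L$ files a *bundle*. Since $N\ge K$, any disjoint bundles $D_1,\dots,D_j$ requested at these caches extend to a vector of distinct requests. Fix one such extension for each tuple, and let $X_{\mathbf D}$ be its transmission.

Relabel the files and these $j$ caches by independent uniform permutations, and condition all entropies on the permutations. Joint entropies are then invariant under relabeling. The following quantities therefore depend only on their displayed indices:
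$$g_k(i)=H(W_1,\dots,W_i\mid Z_1,\dots,Z_k,W_{i+1},\dots,W_N),$$
$$r_k=H(X_{\mathbf D}\mid Z_1,\dots,Z_k,W_{D_1\cup\dots\cup D_k}).$$
We have $g_0(i)=i$, $g_k(i)\ge i-k\gamma N$ and $r_0\le T$.

The increment $g_k(i)-g_k(i-1)$ is the entropy of one file given $k$ caches and $N-i$ other files. It is nondecreasing in $i$, so $g_k$ is convex. If the placement is file-wise, $g_k$ is linear.

Put
$$u_k=\frac{g_k(N-(k-1)L)-g_k(N-kL)}{L}.$$
By convexity, $u_k$ bounds every increment of $g_k$ on $[0,N-kL]$. Adding $Z_k$ to the conditioning in $r_{k-1}$, and then decoding $W_{D_k}$, gives
$$r_{k-1}\ge r_k+Lu_k.\tag{12}$$

**Parameters.** Fix an integer $A\ge1$, to be chosen later. Let $q$ be the least even integer that is at least $2(A+2)N/(jL)$, and put
$$b=qL,\qquad n=\lfloor N/b\rfloor-1.$$
Since $jL\le N$, we have $q\ge2(A+2)$ and
$$\frac j{2(A+3)}-2\le n\le\frac j{2(A+2)}.$$
Both claims concern only large $j$, so assume $n\ge1$. For integers $1\le k\le A$ and $1\le p\le An$, it follows that
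$$k-1+n+p\le j,\qquad n+p\le nq/2,\qquad nb\le N-kL.\tag{13}$$
Define $\phi_k=g_k(nb)/(nb)$. Since $N<(n+2)b$,
$$1-k\gamma(1+2/n)\le\phi_k\le u_k.\tag{14}$$
The bound on the increments also gives
$$g_k(ib)\ge b\big(n\phi_k-(n-i)u_k\big)^+\qquad\text{for }i\in[n].\tag{15}$$

**Lemma 3.** *For $1\le k\le A$ and $1\le p\le An$,*
$$\sum_{i=1}^n\big(g_{k-1}(ib)-g_k(ib)\big)\ge\sum_{\tau=1}^p\big(g_k(nb)-2L-\tau qr_k\big)^+.$$

*Proof.* Arrange $nb$ files into blocks $B=(B_1,\dots,B_n)$, where $B_i$ consists of bundles $B_{i,1},\dots,B_{i,q}$. Let $k-1$ caches always request fixed disjoint bundles outside $B$. Let $\mathcal C$ consist of the contents of these caches and all files outside $B$.

Take $n+p$ further caches, called *probes*, and denote their contents by $\hat Z_1,\dots,\hat Z_{n+p}$. Give each probe two reserve bundles of its own from $B$, one with second index at most $q/2$ and one with second index above $q/2$. All this is possible by (13).

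We use $p$ rounds of $q$ transmissions each. In transmission $x$ of round $\tau$, probe $c$ requests $B_{c-\tau+1,x}$ if $c-\tau+1\in[n]$. Otherwise it requests its reserve bundle from the half of $[q]$ that does not contain $x$. The requests within each transmission are disjoint, and the remaining caches request arbitrary further disjoint bundles.

Let $X^\tau$ collect the transmissions of the first $\tau$ rounds, and put
$$e_c(i,\tau)=H(\hat Z_c\mid\mathcal C,B_{>i},X^\tau).$$
If $i=c-\tau+1\in[n]$, probe $c$ decodes $B_i$ in round $\tau$. Hence
$$e_c(i,\tau-1)\ge e_c(i,\tau)=H(B_i\mid\mathcal C,B_{>i},X^\tau)+e_c(i-1,\tau).$$
Sum over all $(i,\tau)\in[n]\times[p]$. The terms of each probe telescope, and the chain rule gives
$$\sum_{c=1}^ne_c(c,0)+\sum_{\tau=1}^pe_{n+\tau}(n,\tau)\ge\sum_{\tau=1}^pH(B\mid\mathcal C,X^\tau).$$

Cache contents are functions of the library, so
$$e_c(c,0)=g_{k-1}(cb)-g_k(cb),$$
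$$e_{n+\tau}(n,\tau)=H(B\mid\mathcal C,X^\tau)-H(B\mid\mathcal C,X^\tau,\hat Z_{n+\tau}).$$
The left side of the lemma is therefore at least $\sum_\tau H(B\mid\mathcal C,X^\tau,\hat Z_{n+\tau})$.

Probe $n+\tau$ requests only its two reserve bundles during the first $\tau$ rounds. These bundles have entropy $2L$. Given them, $\mathcal C$ and $\hat Z_{n+\tau}$, each of the $\tau q$ transmissions has entropy at most $r_k$. Thus
$$H(B\mid\mathcal C,X^\tau,\hat Z_{n+\tau})\ge g_k(nb)-2L-\tau qr_k.$$
This entropy is also nonnegative, which proves the lemma. ∎

**Part (a).** Take $k=1$, $A=\lceil1/\kappa\rceil$ and $p=\lceil n/\kappa\rceil$. Insert $r_1\le T-Lu_1$ and (15) into Lemma 3, drop the positive parts, and divide by $b$. This gives
$$\binom{p+1}2\frac TL\ge n(n+p)\phi_1+\left[\binom{p+1}2-\binom n2\right]u_1-\binom{n+1}2-p.$$

If $\gamma\ge1/2$, then $p\ge n$, so the bracket is nonnegative and (14) lets us replace $u_1$ by $\phi_1$. If the placement is file-wise, then $u_1=\phi_1$. In both cases,
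$$\binom{p+1}2\frac TL\ge\binom{n+p+1}2\phi_1-\binom{n+1}2-p.$$

Here $n+p=n/(1-\gamma)+O(1)$ and $\phi_1\ge1-\gamma-2/n$. The right side is thus at least $n^2/(2\kappa)-O(n)$, while $\binom{p+1}2=n^2/(2\kappa^2)+O(n)$. Since $n=\Theta(j)$, we conclude that $T/L\ge\kappa-O(1/j)$.

**Part (b).** Fix $A\ge1/\gamma$, take $p=An$, and define
$$\rho_k=\frac{r_k}L+\frac1A,\qquad S_k=\frac2{n^2b}\sum_{i=1}^ng_k(ib).$$
Summing (15) and comparing with an integral gives $u_kS_k\ge\phi_k^2$. By (12),
$$(\rho_{k-1}-\rho_k)S_k\ge\phi_k^2.\tag{16}$$
Lemma 3 gives
$$S_{k-1}-S_k\ge\frac2n\sum_{\tau=1}^{An}\Big(\phi_k-\frac1n-\frac{\tau\rho_k}n\Big)^+\ge\frac{\phi_k^2}{\rho_k}-O(A/n).\tag{17}$$
The last step is again an integral comparison. It uses $\rho_k\ge1/A$, which makes all terms with $\tau>An$ vanish.

Consider any sequence of systems with $j\to\infty$ along which $T/L$ has a finite limit. Pass to a subsequence along which $\rho_k,S_k,\phi_k$ converge for all $k\le A$, and use the same symbols for the limits. Then $S_0=1$ and $\phi_k\ge1-k\gamma$. For $1\le k<1/\gamma$, (16) and (17) show that $P_k=S_k\rho_k$ is positive and
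$$P_{k-1}\ge P_k+2(1-k\gamma)^2+\frac{(1-k\gamma)^4}{P_k}.$$
With $x_k=1/\gamma-k$ and $y_k=P_k/(1-k\gamma)^2$, this becomes
$$y_{k-1}\ge\frac{x_k^2}{(x_k+1)^2}\Big(y_k+2+\frac1{y_k}\Big).\tag{18}$$
The last factor is at least $4$, so $k=1$ gives $y_0\ge4(1-\gamma)^2$.

We now show by descending induction that $y_k\ge(2x_k-1)/3$ whenever $x_k\ge2$. Start from the index $k\ge1$ with $x=x_k\in[1,2)$. By (18),
$$y_{k-1}\ge\frac{4x^2}{(x+1)^2}\ge\frac{2x+1}3,$$
because $12x^2-(x+1)^2(2x+1)=(x-1)(1+5x-2x^2)\ge0$.

For the induction step, let $x=x_k\ge2$ and $y_k\ge(2x-1)/3\ge1$. Since $y+1/y$ increases for $y\ge1$,
$$x^2\Big(y_k+2+\frac1{y_k}\Big)\ge\frac{2x^3+5x^2}3+\frac{3x}2=\frac{(x+1)^2(2x+1)}3+\frac{x-2}6.$$
By (18), $y_{k-1}\ge(2x+1)/3$, as required.

It follows that $\rho_0=y_0\ge\Psi(\gamma)$, and hence $\lim T/L\ge\Psi(\gamma)-1/A$. Since the sequence of systems was arbitrary and $A$ can be arbitrarily large, part (b) follows. ∎
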